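# Online Portfolio Selection with Changing Sector Groupings: The Price of Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online portfolio selection over $n$ stocks when a new grouping of the stocks is announced each day and no group may hold more than a fraction $1/k$ of the wealth, where $4\le k\le n/16$. The benchmark is the best investor who fixes an arbitrary real score for each stock and re-optimizes daily under the current caps. We determine the minimax regret up to absolute constants when each day's relative prices are within a factor of two of one another. With disjoint sectors it is $\Theta(n\log T)$ for $T\ge n^{10}$, as for a fixed grouping. With overlapping groups it is $\Theta(\min\{T,\,n\Lambda+n\log T\})$ for all $T$, where $\Lambda$ is explicit. The term $n\Lambda$ has order $nk\log(n/k)$ if each stock lies in at most two groups, $nk\log n$ for three groups, and $n^3$ for unrestricted overlap. If one-way functions exist, no polynomial-time procedure has regret $\mathrm{poly}(n)T^{1-\varepsilon}$ for overlap three and $k=n/16$.

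## 1 Introduction

Limiting exposure to industries, countries and other groups of stocks is a standard way to control risk. Johnson and Banerjee [2015] brought such limits into online portfolio selection by capping an $\ell_\infty/\ell_1$ group norm, and obtained $O(\sqrt T)$ regret. Uziel and El-Yaniv [2016] combined the same norm with Newton steps and obtained $O(\log T)$ regret. The norm allows groups to overlap, but both guarantees require a fixed grouping. Since useful groupings are often recomputed from data, Uziel and El-Yaniv asked whether either method extends to groupings that change.

This paper determines how far the logarithmic guarantee extends in the capped formulation. The cap may exclude every fixed portfolio, so we compete with fixed scores for the stocks. The regret remains logarithmic in $T$, but overlap now has a price. In the extreme case, the regret against this $n$-parameter benchmark can be kept linear for order $n^3$ days.

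### 1.1 Online Portfolio Selection

A portfolio is a point $b$ of the simplex $\Delta_n$. For $S\subseteq[n]$ we write $b(S)=\sum_{i\in S}b_i$. On day $t=1,\dots,T$ the player chooses $b_t$ and then sees a vector $X_t$ of positive relative prices. The player's wealth is multiplied by $\langle b_t,X_t\rangle$. The assets may be stocks or, as in an ensemble, trading algorithms.

Rescaling $X_t$ does not affect regret. Thus $X_t\in[1,2]^n$ only says that the day's relative prices are within a factor of two of one another. Logarithms are natural unless marked otherwise, and the constants in $O,\Omega,\Theta$ are absolute.

### 1.2 Sector Caps under Changing Groupings

A *grouping* $\mathcal G$ is a family of sets covering $[n]$. It has *overlap at most $h$* if each stock lies in at most $h$ groups. A partition into industries has $h=1$, and industries together with countries have $h=2$. Throughout, $k$ and $h$ are integers with $4\le k\le n/16$ and $1\le h\le n$. The feasible portfolios are
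$$
P_{\mathcal G}=\Big\{b\in\Delta_n:\ L^{\mathcal G}_{(\infty,1)}(b)=\max_{g\in\mathcal G}b(g)\le 1/k\Big\}.
$$
A grouping is *admissible* if its overlap is at most $h$ and $P_{\mathcal G}\neq\emptyset$. Each day an admissible $\mathcal G_t$ is announced, and the player must then choose $b_t\in P_{\mathcal G_t}$.

Fixed portfolios make a poor benchmark here. If $k$ sectors of equal size are reshuffled freely, only the uniform portfolio is always feasible. Instead, for scores $\theta\in\mathbb R^n$, let
$$
\Pi_{\mathcal G}(\theta)=\arg\max_{b\in P_{\mathcal G}}\{\langle\theta,b\rangle-\Psi(b)\},
$$
where $\Psi(b)$ is either $\sum_i b_i\log b_i$ or $\frac12\|b\|_2^2$. All our results hold for both choices. Define
$$
\mathbf{Regret}=\sup_{\theta\in\mathbb R^n}\sum_{t=1}^T\log\frac{\langle\Pi_{\mathcal G_t}(\theta),X_t\rangle}{\langle b_t,X_t\rangle}.
$$

Taking $\theta=\nabla\Psi(b)$ projects a parent portfolio $b$ onto the day's caps, in relative entropy or in Euclidean distance. Hence the benchmark dominates every portfolio that is always feasible, by a limit if the portfolio has zero entries. For a fixed grouping it is the usual best feasible constant rebalanced portfolio. Scaling $\theta$ to infinity gives an investor who maximizes a fixed forecast of return subject to the caps.

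Let $V_T$ be the minimax regret over admissible groupings and markets in $[1,2]^n$.

### 1.3 Related Work and Contributions

For a fixed grouping of any overlap, $O(n\log T)$ regret follows from the extension of Cover's [1991] method to convex domains [Hazan et al., 2007]. Changing groupings can be treated as side information [Cover and Ordentlich, 1996], but that bound is multiplied by the number of groupings. Recent results cover nested feasible sets [Sarkar and Chakrabartty, 2026] and comparator portfolios of small path length [Zhang et al., 2026]. Our sets need not be nested, and our comparators can move a constant distance every day.

The closest benchmark is the best ranking of sleeping experts [Kleinberg et al., 2010]. Computational barriers for sleeping problems were proved by Kanade and Steinke [2014] and Kale et al. [2016]. Online inverse optimization also has a fixed linear objective and changing feasible sets [Bärmann et al., 2017], and admits $O(n\log T)$ regret [Gollapudi et al., 2021]. There the loss is measured by the hidden objective, so confusing two nearly tied solutions is cheap. A market can make that confusion expensive.

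Put $s=\min\{hk,n\}$ and
$$
\Lambda=\begin{cases}\log n,&h=1,\\ k\log(en/k),&h=2,\\ s\log(en/s)+sh\log(es/h),&h\ge3.\end{cases}
$$
In every case $\Lambda\ge\log n$. Our contributions are as follows.

* An inefficient procedure has regret $O(n\Lambda+n\log T)$ for arbitrary positive prices (Theorem 1).
* For $h\ge2$, every procedure has worst-case regret $\Omega(\min\{T,n\Lambda\})$, even if it randomizes and ignores the caps (Theorem 2). This determines $V_T$ (Corollary 1). The lower bound needs unbounded scores, as explained after the corollary.
* For $k=n/16$, regret $\mathrm{poly}(n)T^{1-\varepsilon}$ cannot be achieved in polynomial time. This assumes one-way functions for $h=3$, and pseudorandom functions with polynomial-size formulas for $h=2$ (Theorem 3).

We borrow several ideas. Classifying linear objectives by their signs on finitely many test vectors appears in Frank and Tardos [1987] and Onn and Rothblum [2004]. Our binary search follows the style of lower bounds for learning threshold gates [Maass and Turán, 1994]. Greedy independent sets and matchings are known to simulate circuits and formulas [Cook, 1985; Mayr and Subramanian, 1992], and pseudorandomness is a classical obstacle to learning [Valiant, 1984]. The main new construction is a family of groupings, with one common cap and prescribed overlap, that matches the upper bound.

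## 2 Exposure Capped Ensemble Procedure

The procedure replaces the unbounded set of scores by finitely many representatives, each of which works for all groupings at once.

Let $\mathcal V$ be the finite set of all vertices of the polytopes $P_{\mathcal G}$ with $\mathcal G$ admissible. Let $\mu$ be the smallest positive entry of any of these vertices. Define the *test vectors* by
$$
\mathcal C=\{(e_i-e_j)/k:\ i,j\in[n]\}\quad(h=1),\qquad \mathcal C=\mathcal V-\mathcal V\quad(h\ge2).
$$
Set $\epsilon=1/(T+1)$ and $Q=\lceil(4n^2/(\epsilon\mu))^4\rceil$. Call two score vectors *equivalent* if they give the same sign, in $\{-,0,+\}$, to every number
$$
\langle\theta,c\rangle-j/Q,\qquad c\in\mathcal C,\quad j=0,1,\dots,Q^2 .
$$

**Algorithm 1**

1. Choose one score vector from each equivalence class. Give each its own account, with equal initial wealth.
2. For $t=1,\dots,T$:
   * **Receive** $\mathcal G_t$. For each $i$, choose a vertex of $P_{\mathcal G_t}$ maximizing coordinate $i$. Let $\bar b_t$ be the average of these $n$ vertices.
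   * **Play** by investing account $\theta$ in $(1-\epsilon)\Pi_{\mathcal G_t}(\theta)+\epsilon\bar b_t$.
   * **Update** the wealth of each account using $X_t$.

The overall portfolio is the wealth-weighted average of the accounts' portfolios, so it is feasible.

### 2.1 Regret Analysis

**Lemma 1.** *We have $\log|\mathcal C|+\log(1/\mu)=O(\Lambda)$. Moreover, for each admissible $\mathcal G$ and each $\theta$, some vertex $v^*$ of $P_{\mathcal G}$ has the following property. For every vertex $v$, the difference $v^*-v$ is a sum of at most $n$ vectors $c\in\mathcal C$ with $\langle\theta,c\rangle\ge0$.*

*Proof.* For $h\ge2$ the second assertion is immediate: take $v^*$ maximizing $\langle\theta,\cdot\rangle$.

*Case $h=1$.* A vertex holds at most one stock in each sector, and at most one sector has weight strictly between $0$ and $1/k$. Otherwise weight could be shifted in both directions. The total weight is $1$, so there is no such sector. A vertex therefore puts $1/k$ on each of $k$ stocks from distinct sectors. Thus $\mu=1/k$ and $|\mathcal C|\le n^2$.

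To form $v^*$, take a highest-scoring stock in each sector and keep the best $k$ of these. Its $j$-th highest score is at least the $j$-th highest score of any vertex $v$. Pairing the stocks in this order gives the decomposition.

*Case $h=2$.* We use the standard argument for half-integrality of fractional matchings [Balinski, 1965]. Regard the groups as nodes and the stocks as edges. A stock in only one group gets a private second endpoint, which adds a redundant constraint. For $b\in P_{\mathcal G}$, the vector $kb$ is a fractional matching of size $k$.

Copy $kb$ onto both lifts of each edge in the bipartite double cover. By integrality of flows, the result is a convex combination of matchings of size $2k$. Averaging the two lifts maps each such matching to a half-integral point of $kP_{\mathcal G}$. Hence the entries of every vertex of $P_{\mathcal G}$ are multiples of $1/(2k)$. This gives $\mu\ge1/(2k)$ and $|\mathcal V|\le\binom{n+2k-1}{2k}$, as required.

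*Case $h\ge3$.* Since $\sum_g b(g)\le h$, at most $hk$ caps are tight at any feasible point. Let $v$ be a vertex with support $J$. On $J$, the vector $kv$ solves a nonsingular square system consisting of the budget equation and $|J|-1\le s$ tight caps. This system is specified by $J$ and by at most $h$ cap rows for each column. Therefore
$$
|\mathcal V|\le\Big(\sum_{j\le s+1}\binom nj\Big)(es/h)^{h(s+1)}=e^{O(\Lambda)}.
$$
Cramer's rule and Hadamard's inequality give $\mu\ge k^{-1}(h+1)^{-(s+1)/2}$. ∎

The last case uses fewer than $n$ caps at each vertex. Its bounds for $h=n$ therefore also cover unrestricted overlap.

**Lemma 2.** *If $\theta$ and $\theta'$ are equivalent and $\mathcal G$ is admissible, then*
$$
\|\Pi_{\mathcal G}(\theta)-\Pi_{\mathcal G}(\theta')\|_\infty\le4nQ^{-1/4}\le\epsilon\mu/n .
$$

*Proof.* Both choices of $\Psi$ are $1$-strongly convex in $\ell_2$ on the simplex, and both satisfy
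$$
|\Psi(b)-\Psi(b')|\le n\sqrt{\|b-b'\|_\infty}. \tag{1}
$$
For the entropy, (1) follows from Cauchy–Schwarz and $\int_0^1(1+\log x)^2dx=1$.

Take $v^*$ and the decompositions from Lemma 1 for $\theta$. By equivalence, all their terms also satisfy $\langle\theta',c\rangle\ge0$. So the affine functions
$$
\gamma(b)=\langle\theta,v^*-b\rangle,\qquad\gamma'(b)=\langle\theta',v^*-b\rangle
$$
are nonnegative on $P_{\mathcal G}$. If a vertex $v$ has $\gamma(v)\le Q$, every term of its decomposition has $\langle\theta,c\rangle\in[0,Q]$. Equivalence then gives $\gamma'(v)\le\gamma(v)+n/Q$. The same holds with $\gamma$ and $\gamma'$ exchanged.

The points $b=\Pi_{\mathcal G}(\theta)$ and $b'=\Pi_{\mathcal G}(\theta')$ minimize $\Phi=\gamma+\Psi$ and $\Phi'=\gamma'+\Psi$, respectively. Comparing $b$ with $v^*$ and using (1) gives $\gamma(b)\le n$.

Write $b$ as a mixture of vertices. Those with $\gamma>Q$ carry weight at most $n/Q<1$. Delete them and renormalize to obtain $\tilde b$. Then $\|b-\tilde b\|_\infty\le n/Q$ and $\gamma(\tilde b)\le\gamma(b)$, so
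$$
\Phi'(\tilde b)\le\Phi(b)+\eta,\qquad \eta=n/Q+n\sqrt{n/Q}\le2n^{3/2}Q^{-1/2}.
$$
In particular $\Phi'(b')\le\Phi(b)+\eta$, and by symmetry $\Phi(b)\le\Phi'(b')+\eta$. Thus $\Phi'(\tilde b)\le\Phi'(b')+2\eta$, and strong convexity yields $\|\tilde b-b'\|_2\le2\sqrt\eta$. Finally, $n/Q+2\sqrt\eta\le4nQ^{-1/4}$. ∎

**Theorem 1.** *For all admissible groupings and all positive market vectors, Algorithm 1 has regret $O(n\Lambda+n\log T)$.*

*Proof.* Any $H$ affine functions on $\mathbb R^n$ have at most $\sum_{i\le n}2^i\binom Hi\le(2H+1)^n$ sign patterns. Here $H=|\mathcal C|(Q^2+1)$. By Lemma 1, the logarithm of the number of accounts is $O(n\Lambda+n\log T)$.

Fix $\theta$ and let $\theta'$ represent its class. Each coordinate either vanishes on all of $P_{\mathcal G_t}$ or is at least $\mu/n$ in $\bar b_t$. Lemma 2 therefore gives, coordinatewise,
$$
(1-\epsilon)\Pi_{\mathcal G_t}(\theta')+\epsilon\bar b_t\ \ge\ (1-\epsilon)\Pi_{\mathcal G_t}(\theta).
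$$
The growth factor of account $\theta'$ is thus at least $(1-\epsilon)^T\ge1/e$ times that of comparator $\theta$. The player's wealth is at least the wealth of this account. ∎

## 3 Worst-Case Examples

All examples in this section have prices in $\{1,2\}$ and are generated independently of the player's choices. The player may randomize and may violate the caps. For a randomized player, regret means expected regret.

### 3.1 Two Basic Markets

The first lemma adapts the classical argument of Shtarkov [1987] and Ordentlich and Cover [1998] to capped portfolios.

**Lemma 3.** *For $T\ge n^3$ and the fixed grouping into singletons, every procedure has worst-case regret at least $\frac{n-1}2\log T-4n\log n$.*

*Proof.* By concavity we may assume that the player is deterministic. Use the markets $\mathbf 1+e_i$. A portfolio $b$ earns $(n+1)q_i$, where $q=(\mathbf 1+b)/(n+1)$ is a probability vector. After division by $(n+1)^T$, the player's final wealth sums to $1$ over all $n^T$ sequences.

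Consider the count vectors $(j_1,\dots,j_n)$ with sum $T$ and $|j_i-T/n|\le T/n^3$ for $i<n$. There are at least $(T/n^3)^{n-1}$ of them. For each, the portfolio $b_i=(n+1)j_i/T-1$ has entries in $(0,2/n)$, so it is feasible. By Stirling's bounds, its normalized wealth, summed over the sequences with these counts, is
$$
\frac{T!}{\prod_i j_i!}\prod_i(j_i/T)^{j_i}\ge e^{-n}T^{-(n-1)/2}.
$$
The benchmark's normalized wealth therefore sums to at least $T^{(n-1)/2}n^{-4n}$. On some sequence it exceeds the player's by that factor. ∎

The next lemma turns one unknown bit into constant regret.

**Lemma 4.** *Let $S\subseteq[n]$ and $\beta_0,\beta_1\in[0,1]$ with $|\beta_1-\beta_0|\ge1/6$. Let $\sigma$ be a fair bit independent of the player's portfolio $b$. Draw $X=\mathbf 1+\mathbf 1_S$ with probability $(1+\beta_\sigma)/3$, and $X=\mathbf 1+\mathbf 1_{S^c}$ otherwise. If $b^*(S)=\beta_\sigma$, then*
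$$
\mathbb E\log\frac{\langle b^*,X\rangle}{\langle b,X\rangle}\ge\frac1{648}.
$$

*Proof.* Condition on $b$. Put $q=(1+b(S))/3$ and $q_\sigma=(1+\beta_\sigma)/3$. The two possible returns of $b$ are $3q$ and $3(1-q)$, and those of $b^*$ are $3q_\sigma$ and $3(1-q_\sigma)$. The expectation is the average over $\sigma$ of the binary relative entropy $\mathrm{KL}(q_\sigma\|q)$. By Pinsker's inequality it is at least
$$
(q_0-q)^2+(q_1-q)^2\ge\tfrac12(q_1-q_0)^2\ge\tfrac1{648}.\qquad∎
$$

### 3.2 The Price of Overlap

We now build groupings under which a constant fraction of the optimal portfolio moves when one stock's score crosses a threshold. Many distinct thresholds will allow a long binary search on that score.

A *switch* is a $0/1$ matrix $A$ with $m\le n/4$ columns, each containing between $1$ and $h$ ones. We require that $\{\xi\ge0:A\xi=\mathbf 1\}$ be a segment with rational endpoints $\xi^0,\xi^1$ satisfying:

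* **(S1)** $\|\xi^0\|_1,\|\xi^1\|_1\le k-1$.
* **(S2)** The *direction* $d=\xi^1-\xi^0$ has no zero entry, and $d_1=1$.
* **(S3)** Some set $S$ of columns has $d(S)\ge k/6$.

A *switch family* is a nonempty set $\mathcal F$ of switches with the same $m$, the same vector of column sums, and pairwise different directions. For such a family put
$$
\ell=\lfloor n/(2m)\rfloor\ge\max\{2,\,n/(4m)\},\qquad N=|\mathcal F|\,\ell^{m-1}.
$$

**Lemma 5.** *Given a switch family, every procedure has worst-case regret at least*
$$
\tfrac1{648}\min\big\{T,\ \tfrac n4\lfloor\log_2(N+1)\rfloor\big\}.
$$

*Proof.* **Stocks and scores.** Designate one *anchor* stock and $k-1$ *reserve* stocks. Give each column $j=2,\dots,m$ its own pool of $\ell$ stocks. At least $n/4$ stocks remain. Call them *hidden*, and let them form the pool of column $1$.

Define two vectors $a,\phi\in\mathbb R^n$.

* On the pool of a column, $a$ equals that column's sum. It equals $h+1$ on the anchor and $0$ on the reserves.
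* On pools $2,\dots,m$, the entries of $\phi$ are linearly independent over $\mathbb Q$. They are $0$ on the anchor and the reserves. The hidden entries are chosen below.

**One day's grouping.** Choose $A\in\mathcal F$ and one stock $i_j$ from each pool $j$. Each row of $A$ defines a group of chosen stocks. Each reserve forms a singleton group. All remaining stocks, including the anchor, form one more group. The overlap is at most $h$.

Measure weights in units of $1/k$, and let $\xi$ be the weights of the chosen stocks. Their contribution to the objective $a$ is $\mathbf 1^\top A\xi$, which is at most the number of rows. The anchor's group contributes at most $h+1$. Both bounds are attained exactly when $A\xi=\mathbf 1$ and the anchor has weight $1$. By (S1), the reserves can complete every such $\xi\ge0$ to a feasible portfolio. So the grouping is admissible, and these portfolios are exactly the maximizers of $a$.

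Among them, the maximizers of $\phi$ have $\xi=\xi^1$ if $\phi_{i_1}>\rho$, and $\xi=\xi^0$ if $\phi_{i_1}<\rho$, where
$$
\rho=-\sum_{j=2}^m d_j\phi_{i_j}.
$$
The $d_j$ are nonzero rationals. By linear independence, the $N$ choices of $(A,i_2,\dots,i_m)$ give $N$ distinct thresholds $\rho$.

**The sequence.** Let $D=\lfloor\log_2(N+1)\rfloor$ and keep $2^D-1$ thresholds. Pick a point in each of the $2^D$ open intervals they determine. Draw each hidden entry of $\phi$ independently and uniformly from these points.

Treat the hidden stocks in turn, running a $D$-step binary search on each one's entry. Each comparison takes one day, on which we announce the grouping for the current stock and threshold. Its outcome $\sigma_t$ is a fair bit independent of all that the player has seen, including $\mathcal G_t$.

Draw $X_t$ as in Lemma 4, with $S_t$ the chosen stocks in the columns $S$ of (S3), and $\beta_\sigma=\xi^\sigma(S)/k$. If the searches end before day $T$, use $X_t=\mathbf 1$ afterwards.

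**The comparator.** There are finitely many vertices. Hence for large $M$, the maximizers of $\theta_0=Ma+\phi$ on every search day are the portfolios that maximize first $a$ and then $\phi$. Since $\Psi$ is bounded, every limit point of $\Pi_{\mathcal G_t}(\alpha\theta_0)$ as $\alpha\to\infty$ is such a maximizer. Its weight on $S_t$ is $\beta_{\sigma_t}$. Summing Lemma 4 over the search days proves the bound in expectation, and hence for some sequence. ∎

**Lemma 6.** *For every $h\ge2$ there is a switch family with $\log N=\Omega(\Lambda)$.*

*Proof.* We use the fact that $\log\max\{2,x/C\}=\Omega(\log(ex))$ for $x\ge1$ and any absolute constant $C$.

*Case $h=2$.* Take $m=2(k-1)$ and the cyclic equations $\xi_j+\xi_{j+1}=1$. The endpoints are the indicators of the even columns and of the odd columns. This is a switch, with $S$ the odd columns. Taken alone, it gives $\log N=(m-1)\log\ell=\Omega(k\log(en/k))$.

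*Case $h\ge3$.* Set
$$
F=\Big\lfloor\frac{k-1}3\Big\rfloor,\quad p=\min\Big\{\Big\lfloor\frac h2\Big\rfloor,\Big\lfloor\frac n{8k}\Big\rfloor\Big\},\quad r=\Big\lfloor\frac{Fp}4\Big\rfloor,\quad q=\min\Big\{h-2,\Big\lfloor\frac r2\Big\rfloor\Big\}.
$$
Then $F\ge k/6$, $p\ge1$ and $Fp\ge s/96$.

The first part of the switch moves a large amount of wealth. It has variables $u_j,f_j,x_{j,l}$ for $j\in[F]$ and $l\in[p]$, and rows
$$
f_j+x_{j,l}=1,\qquad u_j+\sum_l x_{j,l}=1,\qquad u_{j+1}+\sum_l x_{j,l}=1\quad(j<F).
$$
The nonnegative solutions are exactly
$$
x_{j,l}=\tau,\qquad f_j=1-\tau,\qquad u_j=1-p\tau,\qquad 0\le\tau\le1/p .
$$

The second part creates many directions while using little wealth. Choose sets $R_1,\dots,R_r\subseteq[r]$ such that each element of $[r]$ lies in exactly $q$ of them. For $i\in[r]$, add variables $w_i,y_i,y_i',z_i$ and rows
$$
\begin{aligned}
f+w_i+y_i&=1,& f+w_i+y_i'&=1,\\
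f+w_{i-1}+y_i+y_i'&=1,\qquad& f+z_i+\sum_{l\in R_i}y_l&=1.
\end{aligned}
$$
The term $w_0$ is omitted. Each occurrence of $f$ stands for one of $f_1,\dots,f_F$, under a fixed assignment that uses each at most $p$ times. Such an assignment exists because $4r\le Fp$.

Since $f=1-\tau$, these rows give $y_i=y_i'=\tau-w_i$, then $2y_1=\tau$ and $2y_i=y_{i-1}$ for $i\ge2$. Their unique solution is
$$
y_i=y_i'=2^{-i}\tau,\qquad w_i=(1-2^{-i})\tau,\qquad z_i=\Big(1-\sum_{l\in R_i}2^{-l}\Big)\tau. \tag{2}
$$
Every coefficient of $\tau$ in (2) lies in $(0,1]$.

Let $u_1$ be column $1$, and let $\xi^0$ and $\xi^1$ correspond to $\tau=1/p$ and $\tau=0$. We verify the definition of a switch.

* The column sums are at most $2p\le h$ for $f_j$, equal to $q+2\le h$ for $y_i$, and at most $3$ otherwise. They are positive and do not depend on the choice of the sets $R_i$.
* The number of columns is $m=F(p+2)+4r$. Thus $s/96\le m\le4Fp\le\min\{s,n/6\}$.
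* The variables $u$ and $x$ sum to $F$. The $f_j$ sum to at most $F$. The variables in (2) sum to at most $4r/p\le F$. The total is at most $3F\le k-1$, which is (S1).
* Every variable has a nonzero rational slope in $\tau$, and $u_1$ goes from $0$ to $1$. This is (S2).
* The set $S=\{u_1,\dots,u_F\}$ has $d(S)=F\ge k/6$, which is (S3).

By (2), the direction determines every $R_i$. We therefore have a switch family of size $\binom rq^r$, and
$$
\log N=(m-1)\log\ell+r\log\binom rq .
$$
The first term is $\Omega(s\log(en/s))$. If $Fp<8$, then $h\le s<768$, and this term is already $\Omega(\Lambda)$.

Otherwise $r\ge\max\{2,s/768\}$. Since $s\ge h$, we get $q=\Omega(h)$. Also $r/q\ge\max\{2,s/(768h)\}$. The second term is then at least $rq\log(r/q)=\Omega(sh\log(es/h))$. ∎

Lemmas 5 and 6 together give the lower bound.

**Theorem 2.** *For $h\ge2$ and every $T$, every procedure has regret $\Omega(\min\{T,n\Lambda\})$ on some sequence of admissible groupings and markets in $\{1,2\}^n$. This holds even if the procedure randomizes and violates the caps.*

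For $h=2$, each grouping used is a union of two partitions. One takes the odd rows of the cycle and the other takes the even rows, and both include the remaining groups. Two classifications, such as country and industry, are thus enough.

**Corollary 1.** *Let $4\le k\le n/16$. For $h=1$ and $T\ge n^{10}$, we have $V_T=\Theta(n\log T)$. For $2\le h\le n$ and every $T\ge1$,*
$$
V_T=\Theta\big(\min\{T,\ n\Lambda+n\log T\}\big).
$$
*With unrestricted overlap, $V_T=\Theta(\min\{T,\ n^3+n\log T\})$.*

*Proof.* The upper bounds follow from Theorem 1, the remark after Lemma 1, and the trivial bound $T\log2$. For $h=1$ the lower bound is Lemma 3.

Let $h\ge2$. Theorem 2 settles the case $T\le n\Lambda$, and otherwise gives $V_T=\Omega(n\Lambda)$. The remaining term $n\log T$ is at most $10n\Lambda$ when $T<n^{10}$. When $T\ge n^{10}$, it is $O(V_T)$ by Lemma 3. Finally, $\Lambda=n+n^2$ for $h=n$. ∎

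Unbounded scores are essential to Theorem 2. By strong convexity, $\Pi_{\mathcal G}$ is $1$-Lipschitz in $\ell_2$. If $\|\theta\|_\infty\le M$ with $M\ge1$, accounts on a grid of mesh $1/(nT)$ give regret $O(n\log(nMT))$ on $[1,2]^n$, whatever the overlap. The price of overlap thus comes from investors who are close to pure linear optimizers.

### 3.3 Efficient Procedures

Call a randomized procedure *efficient for overlap $h$* if it runs in time polynomial in $n$ and $T$ and, for some constants $C,\varepsilon>0$, has regret at most $n^CT^{1-\varepsilon}$. We require this bound only for $k=n/16$ and markets in $\{1,2\}^n$, and we allow the procedure to violate the caps.

A pseudorandom function is an efficiently computable keyed function $f_\kappa:\{0,1\}^\nu\to\{0,1\}$ that no polynomial-time test with oracle access distinguishes from a random function with non-negligible advantage. Such functions exist if one-way functions do [Håstad et al., 1999; Goldreich et al., 1986].

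**Theorem 3.**

1. *If one-way functions exist, no procedure is efficient for overlap $3$.*
2. *If some pseudorandom function has Boolean formulas constructible in polynomial time, no procedure is efficient for overlap $2$.*

For number-theoretic constructions supporting the second assumption, see Naor and Reingold [2004].

*Proof.* For day $t$, construct a circuit of NOR and NOT gates computing $\kappa\mapsto f_\kappa(t)$. In case 2, take a formula. In case 1, pass each node's output along a chain of NOT gates, and feed its consumers from distinct even positions of the chain. Every node then meets at most three wires, and each input node meets at most one.

**The groupings.** For each key bit, set aside enough pairs of stocks to represent all its input nodes on any day. A pair consists of an *input* and a *partner*, and forms a group. Number these stocks first, followed by one stock per gate in topological order. Pad to $W=\mathrm{poly}(\nu)$ stocks, with $W$ independent of $t$.

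Attach a chain of $2W$ further NOT gates to the output, and let $S$ be its $W$ even positions. Put $k=3W$ and add stocks until $n=16k$. In case 1, the two ends of each wire form a group. In case 2, each gate forms a group with its inputs. Stocks still uncovered form singletons. The overlap is at most $3$ in case 1 and at most $2$ in case 2. The grouping does not depend on $\kappa$.

**The comparator.** Rank the stocks by number, except that each input precedes its partner exactly when its key bit is $1$. For large $M$, the scores $\theta_i=M^{-\mathrm{rank}(i)}$ have the lexicographically largest feasible portfolio as their unique maximizer.

Among the first $3W$ stocks, this portfolio gives weight $1/k$ to a stock exactly when no earlier selected stock shares a group with it, and weight $0$ otherwise. The last $n-3W$ stocks absorb the remaining wealth.

In case 1, induction shows that a node is selected exactly when its logical value is $1$. In case 2, it is selected exactly when its value is $1$ and no earlier sibling is selected. The induction still works, because some input of a gate is selected exactly when some input has value $1$. The output chain has no siblings. In both cases, the weight on $S$ is therefore $f_\kappa(t)/3$. As in Lemma 5, this portfolio is the limit of $\Pi_{\mathcal G_t}(\alpha\theta)$.

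**The test.** Suppose an efficient procedure exists, and choose $T=\mathrm{poly}(\nu)$ with $n^CT^{-\varepsilon}\le1/1000$. Given an oracle $f$, run the procedure on these groupings. Draw the markets as in Lemma 4, with $\sigma_t=f(t)$ and $\beta_\sigma=\sigma/3$. Let $Z\in[-1,1]$ be the average of the daily log ratios in that lemma. It can be computed from the oracle's answers and the run.

For a random function, $\mathbb EZ\ge1/648$. For $f=f_\kappa$, the regret bound gives $\mathbb EZ\le1/1000$. Accepting with probability $(1+Z)/2$, computed to sufficient precision, distinguishes the two cases with constant advantage. This contradicts pseudorandomness. ∎

## 4 Conclusions

Logarithmic regret under sector caps survives arbitrary announced changes of the grouping. With disjoint sectors and $T\ge n^{10}$, the order of the regret does not change at all. With overlapping groups, competing with all fixed scores costs an additional term of order $n\Lambda$, which reaches $n^3$. Under cryptographic assumptions, and with $k=n/16$, no polynomial-time extension of the existing methods can meet this benchmark for overlapping groups.

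Our hardness proof does not cover disjoint sectors or constant $k$, and we leave efficient learning in those cases open. We have also ignored transaction costs, which matter when a new grouping forces a large trade.
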